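# Minimal Memory of Stable Discrete-Time Linear Systems under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates the least number $N$ of states of a deterministic machine that reproduces the output of a stable linear system of order $n$, within a tolerance $\delta$, for all unit-bounded inputs. The machine may be nonlinear and may read a clock. For sufficiently small $\delta$, we show that $\ln N$ equals the logarithm of the volume ratio of the reachable set to the $\delta$-scaled hardly observable set, up to $O(n\ln 2n)$. Our main result covers single-input systems at every tolerance $\delta\le\|h\|_1$, where $h$ is the impulse response. Up to a change of $\delta$ by a factor polynomial in $n$ and an additive term $O(n\ln(2n\|h\|_1/\delta))$, the value of $\ln N$ is the length of the shortest hyperbolic tree joining the poles to the origin, minimized over systems within the tolerance. Without a clock, this leading term is determined within a factor of two.

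## I. Introduction

The invariant ellipsoids method [1], [2] is a standard way to design low-order controllers and observers for systems with bounded disturbances. Dogadin, Peregudin and Shirokih [3], following the continuous-time work [4], paired the reachable set used by this method with a dual object, the hardly observable set. The duality gave them Riccati equations for the optimal ellipsoidal designs.

The order of such a design counts real variables. A digital device has finitely many states, and each rounding acts on it as another bounded disturbance. This raises a basic question: how many states does a device need if it must reproduce the design within a given peak error? We show that the dual pair of [3] is the key to the answer.

The finite word length theory of [5], [6] optimizes state coordinates under a stochastic model of rounding. Worst-case word lengths for a given fixed-point structure are computed in [7], and symbolic models [8] are built by gridding the state space. These works analyze particular implementations. General lower bounds on the size of abstractions appear in [9], for autonomous systems and average distortion.

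The closest results that we know concern data streams. Cohen and Strauss [10] studied the storage needed for time-decaying sums. Wang [11], building on the interval labels of [12], proved tight lower bounds for deterministic approximate counting with several counters. In that problem each counter is incremented directly. In a linear system, one input drives all modes at once, and close modes can be told apart only over long time intervals.

The contributions of this paper are as follows:

- We prove that every finite-state implementation of a stable linear system is a rounding scheme whose average error is small in the 1-norm, which is the norm that defines the hardly observable set.
- For any numbers of inputs and outputs and sufficiently small tolerance, we find the least memory within $O(\ln 2n)$ bits per state variable. It is given by the volumes of the two dual sets.
- For single-input systems and any tolerance up to $\|h\|_1$, we identify the leading term of the least memory with the hyperbolic length of a shortest tree through the poles. This holds for machines with a clock, up to a polynomial change of the tolerance, and an explicit multirate machine gives the upper bound.

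**Notation.** The symbol $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a sequence $g$, we write $\|g\|_1=\sum_{k\ge0}|g_k|$, $\|g\|_\infty=\sup_k|g_k|$, $(\mathcal Dg)_k=g_{k+1}$ and $g(z)=\sum_k g_kz^k$. An input is *admissible* if $\|u\|_\infty\le1$. Constants in $O(\cdot)$ are absolute. A term "const" may depend on the system and the machine, but not on time or input.

## II. The Memory of a Discrete System

Consider the system

$$\mathrm S:\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_0=0, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Assume that the realization is minimal and that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ lie in the open unit disk. Let $h_k=CA^kB$, and let $\sigma_1\ge\dots\ge\sigma_n>0$ be the Hankel singular values.

As in [3], the reachable set $\mathcal R_\infty$ consists of the states attained under admissible inputs. The hardly observable set $\mathcal O_1$ is the unit ball of the norm

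$$\|x\|_{\mathcal O}=\sum_{k\ge0}|CA^kx|.$$

A *machine* with $N$ states is a recursion

$$q_{k+1}=f_k(q_k,u_k),\qquad \hat y_k=o_k(q_k),\qquad q_k\in\{1,\dots,N\},$$

with a fixed initial state and arbitrary maps $f_k,o_k$. It has *tolerance* $\delta$ if $\|y-\hat y\|_\infty\le\delta$ for every admissible input.

The *memory* $M(\delta)$ is the least value of $\ln N$ among machines with tolerance $\delta$. We write $M_{\rm ti}(\delta)$ for the same minimum over time-invariant machines, so that $M\le M_{\rm ti}$. Only information carried between samples is counted. Fixed coefficients and computation within a step are free.

A machine must distinguish two states whose free responses differ by more than $2\delta$ at some instant. This packing argument cannot give a lower bound above $n\ln(1+\|h\|_1/\delta)$, because the free responses lie in a ball of radius $\|h\|_1$ in an $n$-dimensional space. The following theorem gives a much stronger constraint.

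**Theorem 1.** *Let a machine have tolerance $\delta$. To each state $q$ that it can occupy at time $t$ one can assign a summable sequence $b_t(q)$ such that, along every admissible input,*

$$b_{t+1}(q_{t+1})=\mathcal Db_t(q_t)+hu_t+e_t,\qquad \sum_{k<t}\|e_k\|_1\le 2n\delta t+\mathrm{const}, \tag{2}$$

*and $|b_t(q_t)_k-CA^kx_t|\le2n\delta$ for all $k\ge0$.*

The free response $(CA^kx_t)_{k\ge0}$ obeys (2) with $e_t=0$. Thus every machine rounds the free response to one of $N$ labels, and its average rounding error is small in the 1-norm. All proofs are given in the Appendix.

## III. Main Results

### A. Small Tolerance. Volumes of the Dual Sets

**Theorem 2.** *For every system (1),*

$$\ln\frac{\operatorname{vol}\mathcal R_\infty}{\operatorname{vol}\mathcal O_1}=\sum_{j=1}^n\ln\frac{\sigma_j}{1-|\lambda_j|}+O(n\ln2n). \tag{3}$$

*Moreover, there is $\delta_0>0$, depending on the system, such that for $0<\delta<\delta_0$ both $M(\delta)$ and $M_{\rm ti}(\delta)$ equal*

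$$\ln\frac{\operatorname{vol}\mathcal R_\infty}{\operatorname{vol}(\delta\mathcal O_1)}+O(n\ln2n). \tag{4}$$

**Remark 1.** The value (4) is attained by rounding the state to a suitable lattice at each step. At small tolerance, no nonlinear or time-varying scheme saves more than $O(\ln 2n)$ bits per state variable over this design. The ellipsoids of [3, Theorems 1 and 2] bound the volume ratio in (3) from above by $\sqrt{\det(P_\alpha Q_\alpha)}$.

### B. Arbitrary Tolerance. The Tree of Poles

The threshold $\delta_0$ can be very small when the system has slow modes. Above it, different modes can share memory.

Equip the unit disk with the hyperbolic metric $2|dz|/(1-|z|^2)$. Its distance $d$ satisfies $d(0,r)=\ln\frac{1+r}{1-r}$. For a finite set $Z$ in the disk, let $\operatorname{St}(Z)$ be the infimum of the lengths of trees of arcs that contain $Z$ and the origin. Branching is allowed at any point, so this is the hyperbolic Steiner length.

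For a single-input system, define

$$\mathcal L(\delta)=\inf\{\operatorname{St}(\text{poles of }h')\;:\;\|h-h'\|_1\le\delta\},$$

where $h'$ runs over impulse responses of real stable systems of order at most $n$. In particular, $\mathcal L(0)=\operatorname{St}(\{\lambda_1,\dots,\lambda_n\})$.

**Theorem 3.** *There is an absolute constant $c$ such that, for every system (1) with one input and every $0<\delta\le\|h\|_1$,*

$$\mathcal L(cn^9\delta)-cn\ln2n\;\le\;M(\delta)\;\le\;\mathcal L(\delta/2)+cn\ln\frac{2n\|h\|_1}{\delta}. \tag{5}$$

*The same bounds hold for $M_{\rm ti}(\delta)$ with $2\mathcal L(\delta/2)$ on the right. If also $cn^9\delta<\sigma_n$, then*

$$-cn\ln2n\;\le\;M(\delta)-\operatorname{St}(\{\lambda_1,\dots,\lambda_n\})\;\le\;cn\ln\frac{2n\|h\|_1}{\delta}. \tag{6}$$

The error terms do not depend on the positions of the poles, which may be repeated, clustered, or arbitrarily close to the unit circle. By (3), lattice rounding pays for a separate path from the origin to each pole. An optimal machine pays only once for any portion that these paths have in common.

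**Remark 2.** Consider the filtering problem of [3],

$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dw_k,\qquad BD^\top=0,$$

with stable $A$, scalar $y$, $D\ne0$ and zero initial state. Let $\Gamma$ be the peak gain from $w$ to $y$. Disturbances parallel to $D^\top$ generate every measurement with $\|y\|_\infty\le|D|$. Hence the least memory that reproduces the estimate of a given stable observer within $\delta$ lies between $M(\delta/|D|)$ and $M(\delta/\Gamma)$, computed for that observer. In particular, Theorem 3 applies to the $\varepsilon$-optimal observer.

**Remark 3.** With $m$ inputs, let $M_l$ be the memory of the $l$-th column of the system. Then $\max_lM_l(\delta)\le M(\delta)\le\sum_lM_l(\delta/m)$, and Theorem 3 applies to each nonzero column.

## IV. Comparison with Known Results

Fix $n\ge2$ and $\gamma\in[0,1]$. For $0<\tau<1$, consider the strictly proper part of the scalar all-pass system with poles

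$$\lambda_j=(1-\tau)\exp\big(\mathrm i(2j-n-1)\tau^\gamma/n\big),\qquad j=1,\dots,n.$$

The case $\gamma=1$ has the pole pattern of fast sampling, and $\gamma=0$ has that of lightly damped resonances. All Hankel singular values equal one, so the optimal roundoff noise gain of [5], [6] is the same for all $\tau$ and $\gamma$.

The shortest tree has one trunk of length about $\gamma\ln(1/\tau)$ and $n$ branches of length about $(1-\gamma)\ln(1/\tau)$; see Lemma 3. Also $1\le\|h\|_1\le3n$. For fixed $\delta<1/(cn^9)$, formula (6) shows that the least number of states is

$$N\asymp\tau^{-(n-(n-1)\gamma)},$$

with factors depending only on $n$ and $\delta$.

A conventional worst-case design covers $\mathcal R_\infty$ by translates of a symmetric cell and treats the rounding errors as an arbitrary sequence in that cell. Choosing the signs of the errors shows that the cell must lie in $\delta\mathcal O_1$. By (3), the design needs at least a constant times $\tau^{-n}$ states.

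**Table I.** Exponent of $1/\tau$ in the number of states.

| Bound or design | Exponent |
|---|---|
| Packing lower bound | $0$ |
| Conventional worst-case design | at least $n$ |
| Optimal machine with a clock | exactly $n-(n-1)\gamma$ |
| Optimal time-invariant machine | between $n-(n-1)\gamma$ and $n-(n-1)\gamma+1$ |

The last row uses the counter described at the end of the Appendix. Under fast sampling, the exponent drops from $n$ to $1$ with a clock and to at most $2$ without one. For separated resonances, no machine improves on the exponent $n$.

## V. Conclusion

The reachable and hardly observable sets determine the memory of a stable linear system at small tolerance. For a single input at general tolerance, the leading term is the hyperbolic length of a tree through the poles. The lower bounds hold for all deterministic machines.

These results concern the reproduction of a given input-output map. They do not give the least memory among all feedback controllers with a prescribed closed-loop peak. At general tolerance, the exact leading term for several inputs, or without a clock, also remains open.

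## Appendix

### A. Proof of Theorem 1

Use orthonormal coordinates on the range of $C$; there are at most $n$ of them. Let $b_t(q)_k$ be the coordinatewise supremum of $CA^kx_t$ over all admissible inputs that lead to $q$ at time $t$. This extends the interval labels of [11], [12] to whole free responses.

Along a given input put $r_t=b_t(q_t)-(CA^kx_t)_{k\ge0}$. All its entries are nonnegative. Two histories leading to $q_t$, continued by zero input, produce the same machine outputs. Hence every entry of $r_t$ is at most $2\delta$, which proves the last claim.

Any history leading to $q_t$, followed by $u_t$, leads to $q_{t+1}$. Therefore $e_t=r_{t+1}-\mathcal Dr_t$ is entrywise nonnegative. If $\Sigma_t$ is the sum of all entries of $r_t$, then

$$\|e_t\|_1\le\Sigma_{t+1}-\Sigma_t+2n\delta.$$

The numbers $\Sigma_t$ are uniformly bounded, because $A$ is stable and $\mathcal R_\infty$ is bounded. Summing gives (2). ∎

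### B. Lemmas 1 and 2

The first lemma is the bound of Boyd and Doyle [13].

**Lemma 1.** *Let $G(z)=\sum G_kz^k$ be a rational matrix function of McMillan degree at most $n$, analytic on the closed disk. Then $\sum_k|G_k|\le3n\max_{|z|=1}|G(z)|$.*

*Proof.* Normalize the maximum to one. The Hankel matrix $(G_{i+j+1})$ has rank at most $n$ and norm at most one, so its nuclear norm is at most $n$. This bounds the sum of the norms of its diagonal blocks, and also that of its superdiagonal blocks. Together with $|G_0|\le1$, the total is at most $2n+1$. ∎

The next lemma extends the potential argument of [11] to general dynamics and to several time scales at once.

Suppose that the states of a machine carry labels $\beta_t(q)$ in a metric space. Let $\Phi_t(\cdot,u)$ be nonexpansive maps of this space, called the *ideal dynamics*. Assume that for some $\mu>0$, along every admissible input,

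$$\sum_{k<t}\operatorname{dist}\big(\beta_{k+1}(q_{k+1}),\Phi_k(\beta_k(q_k),u_k)\big)\le\mu t+\mathrm{const}. \tag{7}$$

Fix an integer $W_{\max}$ and an ideal trajectory $z_t$ with any initial point and an admissible input. Call a point $\beta$ *improvable at time $t$* if some admissible input of length $W\in[1,W_{\max}]$, applied from time $t$, takes $\beta$ under the ideal dynamics to a point $\beta'$ with

$$\operatorname{dist}(\beta',z_{t+W})\le\operatorname{dist}(\beta,z_t)-4\mu W.$$

**Lemma 2.** *The times $t$ at which some label $\beta_t(q)$ is not improvable have lower density at least $3/4$.*

*Proof.* Let $E_t(q)$ be the supremum of the sum in (7) over inputs leading to $q$ at time $t$. Put

$$V_t=\max_q\,[E_t(q)-\operatorname{dist}(\beta_t(q),z_t)]\le\mu t+\mathrm{const}.$$

Start from a maximizing $q$ and apply any admissible input for $W$ steps. Let $E$ be the error accumulated in these steps, and let $\beta'$ be the ideal endpoint. By nonexpansiveness, the new label is within $E$ of $\beta'$. The term $E$ therefore cancels, and

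$$V_{t+W}\ge V_t+\operatorname{dist}(\beta_t(q),z_t)-\operatorname{dist}(\beta',z_{t+W}).$$

Applying the input of $z$ shows that $V$ is nondecreasing. If all labels at time $t$ are improvable, then $V_{t+W}\ge V_t+4\mu W$ for some $W\le W_{\max}$.

Cover all such times by disjoint intervals $[t,t+W)$, always starting at the first uncovered one. The intervals that start before a time $t^*$ have total length at most $t^*/4+O(W_{\max})$ plus a quantity independent of $t^*$. This proves the claim. ∎

### C. Proof of Theorem 2

Write $H_j=1/(1-|\lambda_j|)$ and $\kappa_j=1-|\lambda_j|^2$, so that $1\le\kappa_jH_j\le2$. The volume ratio is invariant under changes of state coordinates. We may thus assume $A^\top A+C^\top C=I$.

*Volumes.* Take a unitary basis in which $A$ is upper triangular. The free responses $g^{(j)}$ of the basis vectors are orthonormal in $\ell_2$. Along the $j$-th response, coordinate $j$ equals $\lambda_j^k$ and all later coordinates vanish.

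The columns of $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ are orthonormal. Deleting the entry $\lambda_j$ from column $j$ leaves a vector of length $\sqrt{\kappa_j}$ orthogonal to the earlier columns. Hence $g^{(j)}$ is the response to the input $\sqrt{\kappa_j}\lambda_j^k$ of a system of order $j-1$ with an isometric system matrix. Lemma 1 gives

$$\|g^{(j)}\|_1\le6n/\sqrt{\kappa_j},\qquad\|g^{(j)}\|_\infty\le3n\sqrt{\kappa_j}.$$

For a complex state $x$ with coordinates $x^{(j)}$ in this basis, it follows that

$$\frac1{3n}\max_j\frac{|x^{(j)}|}{\sqrt{\kappa_j}}\le\|x\|_{\mathcal O}\le6n\sum_j\frac{|x^{(j)}|}{\sqrt{\kappa_j}}.$$

So $\|x\|_{\mathcal O}^2$ is within a factor $36n^3$ of a Hermitian form with determinant $\prod\kappa_j^{-1}$. The norm is invariant under conjugation in the original real coordinates. The same comparison therefore holds for the real part of the matrix of this form, and the two determinants differ by a factor $e^{O(n\ln2n)}$.

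Thus $\mathcal O_1$ is within a polynomial factor of an ellipsoid. In arbitrary coordinates, with observability Gramian $Q$,

$$\operatorname{vol}\mathcal O_1=e^{O(n\ln2n)}(\det Q)^{-1/2}\prod\kappa_j^{1/2}.$$

The polar of $\mathcal R_\infty$ is the hardly observable set of the transposed system. Taking the polar of its ellipsoid gives

$$\operatorname{vol}\mathcal R_\infty=e^{O(n\ln2n)}(\det P)^{1/2}\prod\kappa_j^{-1/2},$$

where $P$ is the controllability Gramian. Since $\det(PQ)=\prod\sigma_j^2$, we obtain (3).

*Upper bound.* Choose $v_1,\dots,v_n\in\mathcal O_1$ with maximal absolute determinant. By Cramer's rule, $\mathcal O_1\subset\sum[-1,1]v_j$.

After each update of (1), round the coordinates in this basis to multiples of $2\delta/n$. The output error is at most $(\delta/n)\sum\|v_j\|_{\mathcal O}\le\delta$. Each cell has volume at least $n^{-n}\operatorname{vol}(\delta\mathcal O_1)$. By stability, the visited cells lie in a neighborhood of $\mathcal R_\infty$ whose radius tends to zero with $\delta$. For small $\delta$, this time-invariant machine has at most $2n^n\operatorname{vol}\mathcal R_\infty/\operatorname{vol}(\delta\mathcal O_1)$ states.

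*Lower bound: labels.* Complete $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ to an orthogonal matrix $\left[\begin{smallmatrix}A&\tilde B\\C&\tilde D\end{smallmatrix}\right]$. Let $\Theta$ be the convolution operator of this all-pass system. It is an isometry of $\ell_2$ onto the orthogonal complement of the free responses.

Put $\Pi g=\sum_k(A^\top)^kC^\top g_k$. Then $\Pi(hu)=Bu$, and the free response of $\Pi g$ is $g-\Theta\Theta^*g$. Lemma 1 gives $\|\Pi g\|_{\mathcal O}\le10n^2\|g\|_1$. The identities $AA^\top+\tilde B\tilde B^\top=I$ and $AC^\top+\tilde B\tilde D^\top=0$ give

$$\Pi\mathcal Dg-A\Pi g=\tilde B(\Theta^*g)_0.$$

The operator $\Theta^*$ annihilates free responses. For $g=b_t(q)$, Theorem 1 and Lemma 1 therefore bound the $\mathcal O$-norm of the right side by $3n\cdot3n\cdot2n\delta$. Consequently, the labels $\beta_t(q)=\Pi b_t(q)$ satisfy (7) in this norm, with $\Phi(x,u)=Ax+Bu$ and $\mu=38n^3\delta$. These maps are nonexpansive, since $\|Ax\|_{\mathcal O}\le\|x\|_{\mathcal O}$.

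Let $\rho=4n\mu$. By controllability, for small $\delta$ every state of norm $\rho$ can be steered to zero in $n$ steps by inputs bounded by $1/2$.

Let $z_t$ be any trajectory driven by an input bounded by $1/2$. If $x=\beta-z_t$ has norm at least $\rho$, add to that input one that steers $\rho x/\|x\|_{\mathcal O}$ to zero. The distance drops by at least $\rho$ in $n$ steps, so $\beta$ is improvable. By Lemma 2, $z_t$ is within $\rho$ of a label at a set of times of lower density at least $3/4$.

*Lower bound: a random trajectory.* Let $\mathcal K$ be the set of vectors $\operatorname{Re}X$, where $X=(e^{\mathrm i\omega}I-A)^{-1}Bv$, $\omega\in\mathbb R$, $v\in\mathbb C^m$ and $|v|=1$. Lemma 1, applied to support functions, gives $\mathcal R_\infty\subset3n\operatorname{conv}\mathcal K$.

Choose $\operatorname{Re}X_1,\dots,\operatorname{Re}X_n\in\mathcal K$ with maximal absolute determinant $\Delta$, and let $\omega_j$ be their frequencies. Then $\operatorname{vol}\mathcal R_\infty\le(6n)^n\Delta$. Set

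$$z_t=\frac1{2n}\sum_j\zeta_j\operatorname{Re}\big(e^{\mathrm i(\omega_jt+\varphi_j)}X_j\big),$$

with independent uniform $\zeta_j\in[-1,1]$ and $\varphi_j\in[0,2\pi]$. This is a trajectory with input bounded by $1/2$.

The determinant of the $n$ real vectors in this sum is a sinusoid in each phase. At a uniform phase, a sinusoid is below $1/(4n)$ of its amplitude in modulus with probability at most $1/(4n)$. Randomizing the phases one at a time shows that, for each $t$, the absolute determinant is at least $(4n)^{-n}\Delta$ with probability at least $3/4$.

Given such phases, $z_t$ is uniform on a set of volume at least $(24n^3)^{-n}\operatorname{vol}\mathcal R_\infty$. Averaging over time and using Fatou's lemma, we get

$$\frac34\le\frac14+N\,\frac{(24n^3\rho)^n\operatorname{vol}\mathcal O_1}{\operatorname{vol}\mathcal R_\infty}.$$

Since $\rho=152n^4\delta$, this proves (4). ∎

### D. Lemmas 3–5

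We describe a point $(1-1/H)e^{\mathrm i\omega}$ of the disk by the pair $(\omega,H)$. A pole at zero is given $\omega=0$. Differences of frequencies are measured on the circle.

Consider a family $Z$ of at most $n+2$ pairs. For $W\ge1$, form a graph on the members with $H_j\ge W$, joining two of them when $|\omega_i-\omega_j|<1/W$. Its components are the *clusters* at scale $W$. Let $\nu(W)$ be their number, and put

$$\Lambda(Z)=\int_1^\infty\nu(W)\,\frac{dW}W.$$

As $W$ grows, vertices and edges only disappear. Any two clusters are therefore nested or disjoint, and there are at most $2|Z|$ distinct ones. Each exists on an interval of scales, and $\Lambda$ is the sum of the logarithmic lengths of these intervals.

**Lemma 3.** $\Lambda(Z)=\operatorname{St}(Z)+O(n\ln2n)$.

*Proof.* Let $z_j$ be the points, and put $T_{ij}=\max\{1,\min(H_i,H_j,|\omega_i-\omega_j|^{-1})\}$. The quantity $|1-\bar z_iz_j|$ is within an absolute factor of $1/T_{ij}$. The formula

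$$e^{d(z,w)}=\frac{(|1-\bar zw|+|z-w|)^2}{(1-|z|^2)(1-|w|^2)}$$

then gives

$$d(z_i,z_j)=\ln H_i+\ln H_j-2\ln T_{ij}+O(1). \tag{8}$$

Walk around a tree containing $Z$ and the origin, traversing each arc twice. Number the points in the order visited. By (8),

$$\sum_j\ln H_j-\sum_j\ln T_{j,j+1}\le\text{length of the tree}+O(n).$$

The pairs $(j,j+1)$ with $T_{j,j+1}>W$ form a forest in the graph at scale $W$. Hence

$$\nu(W)\le\#\{j:H_j\ge W\}-\#\{j:T_{j,j+1}>W\}.$$

Integration gives $\Lambda\le\operatorname{St}+O(n)$.

Conversely, suppose a cluster exists between scales $W^-$ and $W^+$. Draw the radial segment from radius $1-1/W^-$ to $1-1/W^+$ at the frequency of one of its members. Its length is at most $\ln(W^+/W^-)+\ln2$.

Clusters present at scale $1$ start at the origin. For any other cluster, join the inner end of its segment to the outer end of its parent's segment. These ends have the same radius and differ in angle by at most $|Z|/W^-$. By (8), the link has length $O(\ln2n)$. Likewise, each point is within $O(\ln2n)$ of the outer end of its last cluster. This connects $Z$ to the origin with total length at most $\Lambda+O(n\ln2n)$. ∎

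The next lemma is the classical Takenaka–Malmquist expansion (see [14]), with the bounds that we need.

**Lemma 4.** *Let a vector sequence $g$ be annihilated by $\prod_{j\le r}(\mathcal D-\lambda_j)$, where $r\le n$ and $|\lambda_j|<1$. Define*

$$g^1=g,\qquad F^j=(1-\bar\lambda_j\mathcal D)^{-1}g^j,\qquad g^{j+1}=(\mathcal D-\lambda_j)F^j,\qquad\mathcal B_j(z)=\prod_{i\le j}\frac{z-\bar\lambda_i}{1-\lambda_iz}.$$

*Then $g^{r+1}=0$, $\|F^j\|_\infty\le3n\|g\|_1$ and $\|g^{j+1}\|_\infty\le\sum_{i>j}\kappa_i\|F^i\|_\infty$. For $0\le s\le r$,*

$$g(z)=\sum_{j\le s}F^j_0\,\frac{\kappa_j}{1-\lambda_jz}\,\mathcal B_{j-1}(z)+\mathcal B_s(z)g^{s+1}(z). \tag{9}$$

*Proof.* All the operators commute, so $g^{r+1}=0$. The sequence $g^j$ is obtained by applying a Blaschke product in $\mathcal D$ to $g$. Lemma 1 gives $\|F^j\|_\infty\le\|g^j\|_1\le3n\|g\|_1$.

The definitions imply $g^j=\kappa_jF^j-\bar\lambda_jg^{j+1}$, which gives the second bound. They also imply $(1-\lambda_jz)F^j(z)=F^j_0+zg^{j+1}(z)$. Eliminating $F^j(z)$ yields

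$$g^j(z)=\frac{\kappa_jF_0^j}{1-\lambda_jz}+\frac{z-\bar\lambda_j}{1-\lambda_jz}\,g^{j+1}(z),$$

and (9) follows by iteration. ∎

From now on the system has one input. Given $\theta>0$, call a pole $(\omega,H)$ *resonant* if there are complex row vectors $\phi_l$ with $|\phi_l|\le1$ such that $F_k=\sum_{l\ge0}\phi_lh_{k+l}$ satisfies

$$|F_0|\ge\theta,\qquad|F_k/F_0-e^{\mathrm i\omega k}|\le36n^4k/H\quad\text{for all }k\ge0. \tag{10}$$

The set of resonant poles is closed under conjugation.

**Lemma 5.** *There is a real system $h'$ with $\|h-h'\|_1\le54n^4\theta$ whose poles, counted with multiplicity, are among the resonant poles of $h$.*

*Proof.* Apply Lemma 4 to $h$, listing its $s$ resonant poles first. Let $h'$ be the finite sum in (9), and let $g=g^{s+1}$. Both are real, and $h'$ is annihilated by $\prod_{j\le s}(\mathcal D-\lambda_j)$. Since $\|h-h'\|_1\le3n\|g\|_1$, it suffices to prove $\|g\|_1\le18n^3\theta$.

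Suppose otherwise. Apply Lemma 4 to $g$, with the nonresonant poles in order of increasing modulus. By (9) and Lemma 1, some $j$ has $a=|F_0^j|\ge\|g\|_1/(6n^2)$. Since $\kappa_i\le2/H_j$ for $i>j$,

$$|F^j_{k+1}-e^{\mathrm i\omega_j}F^j_k|\le|g^{j+1}_k|+\frac{|F_k^j|}{H_j}\le\frac{6n^2\|g\|_1}{H_j}\le\frac{36n^4a}{H_j}.$$

Moreover, $F^j=\psi(\mathcal D)h$, where $\psi$ is a Blaschke product of degree at most $n$ divided by $1-\bar\lambda_jz$. Its coefficients satisfy $|\psi_l|\le3n$.

Take $\phi_l=\psi_l(F_0^j)^*/(3na)$. Then $F_0=a/(3n)>\theta$, and summing the preceding inequality gives (10). So this pole is resonant, a contradiction. ∎

### E. Proof of Theorem 3: Lower Bound

Fix a machine with $N$ states and tolerance $\delta$. Set

$$K=274n^4,\qquad\eta=\frac1{48K},\qquad\theta=\frac{2n\delta}\eta,$$

and let $Z$ be the set of resonant poles. We will prove

$$\ln N\ge\operatorname{St}(Z)-O(n\ln2n). \tag{11}$$

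Lemma 5 gives $\|h-h'\|_1\le2\cdot10^6n^9\delta$, so (11) implies the lower bound in (5). The Hankel operator of $h-h'$ has norm at most $\|h-h'\|_1$. If this is less than $\sigma_n$, then $h'$ has order $n$ and every pole is resonant. This gives the lower bound in (6). To prove (11), we may assume $Z\ne\emptyset$.

*Step 1: channels.* Add to $Z$ two members $(0,H_+)$ and $(\pi,H_-)$, where

$$H_+=\max\Big\{1,\ \max_Z\min(H,1/|\omega|)\Big\}$$

and $H_-$ is defined in the same way using the distance to $\pi$.

Among the members with frequencies in $[0,\pi]$, suppose an original pole $j$ and another member $i$ satisfy $H_i\ge H_j$ and $|\omega_i-\omega_j|<1/H_j$. Delete $j$ and its conjugate. Whenever $j$ is a vertex, it is adjacent to $i$, so the deletion cannot decrease $\nu(W)$. Repeat as long as possible.

Call the remaining members with frequencies in $[0,\pi]$ *channels*, and order them as $0=\omega_0<\dots<\omega_{s+1}=\pi$. They satisfy

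$$|\omega_i-\omega_j|\ge1/\min(H_i,H_j)\qquad(i\ne j). \tag{12}$$

When an added member has the smaller $H$, this follows from the definition of $H_\pm$.

Put $r_0=r_{s+1}=1$ and $r_i=2$ otherwise, so that $\sum r_i\le n+2$. Let $\ell_i=\lceil\eta H_i/(37n^4)\rceil$. Each channel has a sequence $F_k=\sum\phi_lh_{k+l}$, with $|\phi_l|\le1$, such that

$$|F_0|\ge\theta,\qquad|F_k/F_0-e^{\mathrm i\omega_ik}|\le\eta\quad(0\le k<\ell_i). \tag{13}$$

For original poles this follows from (10). An added channel borrows the sequence of the pole attaining the maximum in $H_\pm$; the change of frequency costs at most $k/H_\pm$. If $H_\pm=1$, then $\ell_i=1$ and any resonant pole will do.

*Step 2: weights.* For $1\le i\le s$, set $w_i=16^v$, where $2^v$ is the largest power of two dividing $i$. These weights sum to at most $2n^4$. Set $w_{s+1}=16n^4$ and $w_0=256n^4$. The total weight is at most $K$.

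In every interval of indices, one index is at least seven times as heavy as all the others together. This is immediate if the interval contains $0$ or $s+1$. Otherwise the largest exponent $v$ occurs once, the exponent $v-k$ occurs at most $2^k$ times, and $\sum_{k\ge1}8^{-k}=1/7$. Call this index the *leader* of the interval.

At scale $W$, split the channels into *groups* at all frequency gaps of size at least $1/W$. Let $T_i$ be the least $W\ge1$ at which $i$ leads its group. It remains a leader at larger scales. By (12), it is alone for $W\ge H_i$, so $T_i\le H_i$.

Discard the single channels with $H_i<W$. Each remaining group, together with its mirror image, accounts for one cluster if it contains $0$ or $s+1$, and for two otherwise. Thus $\nu(W)$ is the sum of $r_i$ over those $i$ with $T_i\le W\le H_i$. By Lemma 3 and Step 1,

$$\operatorname{St}(Z)\le\sum_ir_i\ln(H_i/T_i)+O(n\ln2n). \tag{14}$$

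*Step 3: labels.* Identify $\mathbb R^2$ with $\mathbb C$. Give channel $i$ the flat torus $\mathbb T_i=(\mathbb R/\eta\ell_i\mathbb Z)^{r_i}$, whose diameter is at most $\eta\ell_i$. For a time $t$, let $t'$ be the least multiple of $\ell_i$ greater than $t$. Using (13) and Theorem 1, define

$$\beta^i_t(q)=\frac{e^{-\mathrm i\omega_i(t'-1)}}{F_0}\sum_{l\ge0}\phi_l\,b_t(q)_{t'-t+l}\ \in\mathbb T_i,$$

taking the real part when $r_i=1$. The ideal dynamics adds $e^{-\mathrm i\omega_it}u_t$ to this coordinate.

If $t+1<t'$, then (2) and (13) bound the error of the step by $\eta+\|e_t\|_1/\theta$. The remaining steps occur once in every $\ell_i$ samples, and each has error at most $\eta\ell_i$. Hence the accumulated error of each channel is at most $3\eta t+\mathrm{const}$.

On $\prod\mathbb T_i$, with the metric $\sum w_i\operatorname{dist}_i$, condition (7) therefore holds with $\mu=3K\eta=1/16$.

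*Step 4: improvable points.* Any fixed point $z\in\prod\mathbb T_i$ is an ideal trajectory under zero input. Put $W_i=\lceil100KT_i\rceil$. We claim that $\beta$ is improvable whenever $\operatorname{dist}_i(\beta^i,z^i)\ge W_i/2$ for some $i$.

Choose $\zeta\in\mathbb R^{r_i}$ of length $W_i/2$ along a shortest path from $\beta^i$ to $z^i$. Apply the admissible input

$$u_k=\frac{r_i}{W_i}\operatorname{Re}(\zeta e^{\mathrm i\omega_ik}),\qquad t\le k<t+W_i.$$

It moves channel $j$ by $\Delta_j=\sum_ke^{-\mathrm i\omega_jk}u_k$, and always $|\Delta_j|\le2|\zeta|$.

Suppose $j$ is outside the group of $i$ at scale $T_i$. Then both $\omega_i-\omega_j$ and $\omega_i+\omega_j$ are at distance at least $1/T_i$ from $2\pi\mathbb Z$. The two geometric sums in $\Delta_j$ are at most $\pi T_i$ in modulus, so

$$|\Delta_j|\le2\pi T_i|\zeta|/W_i\le|\zeta|/(15K).$$

The same bound holds for $|\Delta_i-\zeta|$. This difference is zero if $r_i=1$. If $r_i=2$, the group of $i$ contains neither added channel, so $\omega_i$ is at least $1/T_i$ away from $0$ and $\pi$.

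The other members of the group have total weight at most $w_i/7$. The weighted distance to $z$ therefore drops by at least

$$w_i|\zeta|-\tfrac27w_i|\zeta|-\tfrac1{15}|\zeta|\ \ge\ \tfrac12|\zeta|=4\mu W_i,$$

which proves the claim.

*Step 5: counting.* By Lemma 2, for every $z$ there is a set of times of lower density at least $3/4$ at which some label is within $W_i/2$ of $z$ in every channel $i$. At each time there are at most $N$ labels. Averaging over uniform $z$ and using Fatou's lemma gives

$$\frac34\le N\prod_i\Big(\frac{W_i}{\eta\ell_i}\Big)^{r_i}\le N\prod_i\Big(O(n^{16})\frac{T_i}{H_i}\Big)^{r_i}.$$

Together with (14), this proves (11). ∎

### F. Proof of Theorem 3: Upper Bound

We construct a machine with tolerance $\delta\le\|h\|_1$ and

$$\ln N\le\operatorname{St}(\{\lambda_j\})+O\big(n\ln(2n\|h\|_1/\delta)\big). \tag{15}$$

This gives the upper bound in (6). For (5), apply it with tolerance $\delta/2$ to the systems $h'$ in the definition of $\mathcal L(\delta/2)$. They satisfy $\delta/2\le\|h'\|_1\le2\|h\|_1$.

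The machine uses multistage decimation, a standard device of multirate filtering [15], arranged along the clusters. In this subsection, set

$$\eta=\frac{\delta}{1000n^6\|h\|_1}.$$

Order the poles so that $H_1\ge\dots\ge H_n$. Let $W_j$ be the largest power of two not exceeding $\max(1,\eta H_j)$. Then

$$W_j-1\le\eta H_j,\qquad\eta H_j/2\le W_j\le H_j,$$

and $W_j$ divides $W_i$ for $i<j$.

A *block* of length $2^a$ is a time interval of that length starting at a multiple of $2^a$. For a block $I$ put

$$U(I,\omega)=\sum_{t\in I}e^{\mathrm i\omega(\max I-t)}u_t.$$

Clearly $|U(I,\omega)-U(I,\omega')|\le|I|^2|\omega-\omega'|$.

*Step 1: block sums.* Consider the clusters of the poles at scales $2^a/\eta$, $a=1,2,\dots$. Pole $j$ is present at level $a$ exactly when $W_j\ge2^a$. Each cluster $J$ exists at the levels $a_J<a\le b_J$. If $a_J\ge1$, it has a parent $J'$ with $b_{J'}=a_J$.

Choose a frequency $\omega_J$ within $2n\eta2^{-b_J}$ of the frequencies of all members, with opposite choices for conjugate clusters. A self-conjugate cluster contains both $\omega$ and $-\omega$ and has diameter less than $n\eta2^{-b_J}$. For it we can and do take $\omega_J\in\{0,\pi\}$.

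Each cluster has an accumulator that estimates $U(I,\omega_J)$ on blocks of length $2^{b_J}$. At the end of each sub-block $I'$ of length $2^{a_J}$, it takes the parent's estimate for $I'$, or the input sample if $a_J=0$. It multiplies this number by $e^{\mathrm i\omega_J(\max I-\max I')}$, rounds to a square grid of mesh $\eta2^{a_J}$, and adds the result to its content. At the end of $I$, it passes on the total and is cleared.

Since $|\omega_J-\omega_{J'}|\le3n\eta2^{-a_J}$, each stage increases the error per sample by at most $4n\eta$. A chain has at most $n$ stages. The last cluster containing $j$ therefore supplies $U(I,\omega_j)$, for blocks of length $W_j$, within $6n^2\eta W_j$. If $W_j=1$, the input sample itself is used.

The content of accumulator $J$ is at most $2^{b_J+1}$ in modulus. Each of its real coordinates thus takes at most $5\cdot2^{b_J-a_J}/\eta$ values. A self-conjugate cluster has only self-conjugate ancestors, so its accumulator is real. Two conjugate clusters share one complex accumulator. Hence there is one real coordinate per cluster, and the memory of this part is at most

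$$\ln2\sum_J(b_J-a_J)+2n\ln(5/\eta)\le\Lambda(\{\lambda_j\})+O(n\ln(1/\eta)). \tag{16}$$

*Step 2: the output.* By (9), the exact output is $y(t)=\sum_jF_0^j\xi_j(t)$, where $|F^j_0|\le3n\|h\|_1$ and

$$\xi_j(t+1)=\lambda_j\xi_j(t)+\kappa_jv_j(t),\qquad v_1=u,\qquad v_{j+1}=\xi_j-\bar\lambda_jv_j.$$

Here $v_j=\mathcal B_{j-1}u$, so $\|v_j\|_\infty\le3n$ and $\|\xi_j\|_\infty\le6n$.

The machine stores an estimate $\hat\xi_j(t_0)$ at the start $t_0$ of each block $I$ of length $W_j$. Within the block it uses $\hat\xi_j(t)=\lambda_j^{t-t_0}\hat\xi_j(t_0)$. Define $\hat v_1=u$ and $\hat v_{j+1}=\hat\xi_j-\bar\lambda_j\hat v_j$. At the end of $I$, the machine approximates

$$\lambda_j^{W_j}\hat\xi_j(t_0)+\kappa_j\sum_{t\in I}\lambda_j^{\max I-t}\hat v_j(t)$$

and rounds the result to a square grid of mesh $\eta\kappa_jW_j$.

To do so, write $\hat v_j$ as a combination of $u$ and the signals $\hat\xi_i$, $i<j$, with coefficients of modulus at most one. Since $W_j$ divides $W_i$, the latter signals are determined throughout $I$ by the stored values and the clock. For the term in $u$, use Step 1 and the bound $|\lambda_j^k-e^{\mathrm i\omega_jk}|\le\eta$ for $k<W_j$. Including rounding, one update has error at most $8n^2\eta\kappa_jW_j$.

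We prove by induction on $j$ that $\|\hat v_j\|_\infty\le4n$. Let $\vartheta_j$ be the difference between $\hat\xi_j$ and the exact response of section $j$ to $\hat v_j$. Since $1-|\lambda_j|^{W_j}\ge W_j/(2H_j)$, we have $|\vartheta_j|\le32n^2\eta$ at the starts of blocks. Inside a block, the additional error is at most $4n\kappa_j(W_j-1)\le8n\eta$. Thus $\|\vartheta_j\|_\infty\le40n^2\eta$. Next,

$$\hat v_{j+1}-v_{j+1}=\sum_{i\le j}(\mathcal B_j/\mathcal B_i)\,\vartheta_i.$$

By Lemma 1, this is at most $120n^4\eta\le1$ in modulus, which closes the induction.

It follows that $\|\hat\xi_j-\xi_j\|_\infty\le280n^4\eta$. The output $\hat y=\operatorname{Re}\sum_jF_0^j\hat\xi_j$ therefore has error at most $840n^6\eta\|h\|_1\le\delta$.

Each of these $n$ complex registers has modulus at most $7n$ and mesh at least $\eta^2/2$. Together they use memory $O(n\ln(n/\eta))$. With (16) and Lemma 3, this proves (15).

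The machine depends on time only modulo $W_1$. A counter makes it time-invariant at the extra cost

$$\ln W_1\le\ln H_1\le\operatorname{St}(\{\lambda_j\}).$$

This proves the bound for $M_{\rm ti}$. ∎
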